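\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stmt}[2]{\par\smallskip\noindent\textbf{#1.}\ \textit{#2}\par\smallskip}
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{Generic Identifiability Is Decidable for Elementary Reaction
  Processes\\ with Hidden Species and Poisson Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We determine which parameters of a stochastic reaction process can
  be recovered when some species are hidden. The processes have at
  most bimolecular mass action kinetics, create no mass in bimolecular
  steps, may contain a single-copy gene, and start from Poisson
  molecule numbers with unknown means. For generic parameters and
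  means, an explicit finite list of polynomials generated by the
  backward equation decides whether any other choice gives the same
  observed law at every system size. The rank of the same list decides
  local identifiability at one generic system size. No moment closure
  is involved. The list uses doubly exponentially many time
  derivatives, which is unavoidable in this class, and deciding
  identifiability across system sizes is EXPSPACE-complete.
\end{abstract}

\maketitle

Markov jump processes are the standard description of chemical and
biological populations in which the discreteness of individuals
matters \cite{vanKampen}. Their rate constants usually have to be
learned from a few noisy measurements, and often only some of the
species can be measured at all.

Ruttor and Opper \cite{RO} made the likelihood of such data cheap to
approximate by expanding the backward equation in the system size.
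They also proposed to treat hidden species by maximizing over their
unknown values. Any method of this kind presupposes that the observed
species determine the parameters. This cannot be checked on the rate
equations alone, because fluctuations carry additional information
\cite{Munsky}. If a Gaussian likelihood has a flat direction, one
therefore needs to know whether a higher order of the expansion, or
the exact process, would remove it.

For deterministic models the question is well understood. It can be
answered from finitely many Taylor coefficients of the output or by
differential elimination \cite{Pohjanpalo,Ljung,Hong}, and its local
version takes randomized polynomial time \cite{Sedoglavic}. For
stochastic models there are results on fully observed networks
\cite{Enciso}, on closed moment equations \cite{Cinquemani}, and
within the linear noise or moment closure approximations
\cite{Komorowski,Grunberg,Browning20}. The closest work is that of
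Browning \emph{et al.} \cite{Browning25}, who extract exact relations
from the infinite moment hierarchy of certain two-dimensional
nonlinear diffusions. Their lists of identifiable combinations need
not be exhaustive, and the lack of a general method is noted there and
in \cite{Ceccarelli}.

There are two obstacles. The moment hierarchy does not close, so one
does not know when to stop. Moreover, its Taylor series in time may
diverge, so even the whole series might miss information. In this
Letter we remove both obstacles for bimolecular networks that create
no mass in bimolecular steps and have Poisson initial states. For
generic parameters and initial concentrations, we obtain an exact
finite test of global identifiability across system sizes, and of
local identifiability at one generic system size. We also determine
the complexity of the global problem.

Our model has $d$ bulk species and one gene, a single molecule which
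is always in one of $q$ internal states. We count these states as
additional species, so that the state of the system is a vector
$\mathbf{x}\in\NN^{d+q}$. Reaction $r$ replaces the molecules
$\alpha_r\in\NN^{d+q}$ by $\beta_r$, and contains either no gene state
or exactly one on each side. A network without a gene corresponds to
an inert, unobserved gene with $q=1$. In a volume $N>0$ the reaction
has the rate
\begin{equation}
  h_r(\mathbf{x}) = k_r N^{1-|\alpha_r|}\prod_i
  x_i(x_i-1)\cdots(x_i-\alpha_{ri}+1)\,,
\end{equation}
where $|\cdot|$ is the sum of the components. We call the network
\emph{elementary} if all $|\alpha_r|\le2$ and there are masses
$\mu_i>0$ with
\begin{equation}
  \mu\cdot\beta_r\le\mu\cdot\alpha_r
  \quad\text{whenever } |\alpha_r|=2\,.
  \label{eq:mass}
\end{equation}
Reactions of order zero and one, such as inflow, transcription and
branching, are unrestricted. Let $m\ge2$ bound all $|\beta_r|$.

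Initially, the gene is in state $\gamma$ with probability
$\pi_\gamma$. The bulk counts are independent of it and of each other,
and are Poisson with means $Nc_i$, as in a sample drawn from a
solution with concentrations $\mathbf{c}$. The $k_r$ and $\pi_\gamma$
are polynomials with rational coefficients in a parameter vector
$\theta\in\mathbb{R}^p$, with $\sum_\gamma\pi_\gamma=1$. This allows
free, tied and known rate constants. The $n=d+p$ unknowns
$\omega=(\theta,\mathbf{c})$ range over the open set $\Omega$, assumed
nonempty, on which the $c_i$, the $k_r$ and those $\pi_\gamma$ that do
not vanish identically are positive.

We observe $\mathbf{y}(t)=\mathbf{C}\mathbf{x}(t)$ for a known
rational matrix $\mathbf{C}$. Independent Gaussian measurement noise
of known variance can be deconvolved, so it does not change which laws
coincide. We call $\omega$ and $\omega'$ \emph{equivalent} if they
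give $\mathbf{y}$ the same finite-dimensional distributions for every
$N$. The parameter $\theta_i$ is \emph{identifiable} if, for almost
every $\omega\in\Omega$, all equivalent $\omega'\in\Omega$ have
$\theta_i'=\theta_i$.

The test is built from the backward equation in the Poisson
representation \cite{Doi,Gardiner}. For a function $f$ that is
polynomial in the bulk counts, let $\hat f(\mathbf{c})$ be its Poisson
average, a column with one entry for each gene state. Put
$\epsilon=1/N$ and $S_i=1+\epsilon\,\partial/\partial c_i$. The shift
$x_i\to x_i+1$ acts on $\hat f$ as $S_i$, and multiplication by
$\epsilon x_i$ acts as $c_iS_i$. Hence the backward generator becomes
a $q\times q$ matrix $L=\sum_rL_r$ of differential operators. Writing
$\alpha,\beta$ for the bulk parts of $\alpha_r,\beta_r$, we have
\begin{equation}
  L_r = k_r\,\epsilon^{-1}\mathbf{c}^{\alpha}(S^\beta-S^\alpha)\,
  \mathbf{I}
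  \label{eq:Lbulk}
\end{equation}
for a reaction without the gene, and
\begin{equation}
  L_r = k_r\,\mathbf{c}^{\alpha}
  (E_{\gamma\gamma'}S^\beta-E_{\gamma\gamma}S^\alpha)
\end{equation}
for one that takes the gene from $\gamma$ to $\gamma'$, where
$E_{\gamma\gamma'}$ is a matrix unit. Multiplication by $\epsilon y_a$
becomes
\begin{equation}
  Y_a=\sum_{i\le d}C_{ai}\,c_iS_i\,\mathbf{I}
  +\epsilon\sum_\gamma C_{a,d+\gamma}E_{\gamma\gamma}\,.
\end{equation}
These operators have order at most $m$. Their coefficients are
polynomials in $\omega$ and $\epsilon$, of degree at most $m$ in
$\epsilon$.

Every word $w$ in the letters $L$ and $Y_a$, of length $|w|$, defines
a polynomial
\begin{equation}
  g_w(\omega,\epsilon)=\pi\,w\,\one\,,
\end{equation}
where $\pi$ is a row and $\one$ is the column of ones. Words ending in
$L$ give zero. The word $w=L^{i_1}Y_{a_1}\cdots L^{i_j}Y_{a_j}$ gives
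the coefficient of $\prod_l s_l^{i_l}/i_l!$ in the formal Taylor
series of the moment
\begin{equation}
  M=\E\Big[\prod_{l=1}^j\epsilon\,y_{a_l}(t_l)\Big]\,,\qquad
  t_l=s_1+\dots+s_l\,.
  \label{eq:moment}
\end{equation}
Sorting these coefficients by powers of $\epsilon$ gives the system
size expansion of the moments. Our main result says that it is enough
to use the words shorter than
\begin{equation}
  K=(6mq)^{2^{n+1}}\,.
\end{equation}

\stmt{Theorem 1}{For every elementary network with the initial law
  above there is a nonzero polynomial $Q$ with the following property.
  Let $\omega,\omega'\in\Omega$ and $Q(\omega)\ne0$. If
  $g_w(\omega,\cdot)=g_w(\omega',\cdot)$ for all $|w|<K$, then
  $\omega$ and $\omega'$ are equivalent. Otherwise they give different
  laws to $(\mathbf{y}(t_1),\dots,\mathbf{y}(t_K))$ for almost every
  choice of $N$ and $t_1<\dots<t_K$.}

The observations may thus be arbitrarily sparse, and the competing
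point $\omega'$ need not be generic. For experiments at a single
volume we obtain a rank condition.

\stmt{Theorem 2}{In the same setting, let $\rho$ be the rank over
  $\mathbb{Q}(\omega,\epsilon)$ of the matrix $\mathbf{J}$ with rows
  $\nabla_\omega g_w$, $|w|<K$. Suppose that $\mathbf{J}(\omega,1/N)$
  has rank $\rho$, which for all but finitely many $N$ holds at almost
  every $\omega\in\Omega$. Then the points near $\omega$ that give
  $\mathbf{y}$ the same law at this volume $N$ form a manifold of
  dimension $n-\rho$.}

We first deal with the stopping problem. The functions $w\one$ may
span an infinite-dimensional space. We therefore count the linear
differential equations that we wish them to satisfy.

\stmt{Lemma 1}{Let $\KK$ be a field with $n$ commuting derivations and
  $\DD=\KK[\partial_1,\dots,\partial_n]$ its ring of differential
  operators. Consider a row $T\in\DD^{\ell}$ and words $w$ in finitely
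  many $\ell\times\ell$ matrices over $\DD$, where all entries of $T$
  and of the matrices have order at most $m$. If $v\in\KK^\ell$
  satisfies $Twv=0$ for all $|w|<(3m\ell)^{2^{n+1}}$, then $Twv=0$ for
  all $w$.}

\emph{Proof.} Let $\tau$ be a central variable. Let
$R\subset\DD[\tau]$ be the graded ring whose elements of degree $k$
are the $P\tau^k$ with $P$ of order at most $k$. We take dimensions
over $\KK$, acting from the left, so that $R$ has the Hilbert series
$(1-z)^{-n-1}$.

Order the monomials $\partial^b$ by $|b|$ and then lexicographically.
Give $P\tau^k\neq0$ the exponent $(k-|b|,b)\in\NN^{n+1}$, where
$\partial^b$ is the leading monomial of $P$. Left multiplication by
$\tau$ or $\partial_i\tau$ adds a unit vector to the exponent. So the
exponents that do not occur in a graded left ideal $I$ form a downward
closed set $\Delta(I)$. By Gaussian elimination, $R/I$ has the Hilbert
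series $H_{\Delta(I)}$, where $H_\Delta=\sum_{b\in\Delta}z^{|b|}$. The
set $\Delta(I)$ shrinks strictly when $I$ grows. By Dickson's lemma,
ascending chains of graded left ideals therefore terminate, and so do
those of graded submodules of $R^\ell$.

Call $z^a/(1-z)^\delta$ a cone of degree $a$ and dimension $\delta$.
For a nonempty downward closed $\Delta$, let $\dim\Delta$ be the
largest size of a set $U$ of coordinates with $\NN^U\subset\Delta$. We
claim that $H_\Delta$ is a finite sum of cones of dimension at most
$\dim\Delta$ such that

(i) one of them has degree $0$ and dimension $\dim\Delta$;

(ii) along with a cone of degree $a$ and dimension $\delta$, there are
cones of dimension at least $\delta$ in all degrees below $a$.

\noindent We use induction on the number of coordinates plus the sum
of the degrees of the minimal points outside $\Delta$. If there are no
such points, $H_\Delta$ is a single cone. Otherwise choose a largest
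$U$ and a coordinate $i\notin U$. By maximality, some minimal point
outside $\Delta$ has $b_i>0$. The induction hypothesis thus applies to
$\Delta_0=\Delta\cap\{b_i=0\}$ and, unless it is empty, to
$\Delta_1=\{b:b+e_i\in\Delta\}\subset\Delta$. Now
$H_\Delta=H_{\Delta_0}+zH_{\Delta_1}$ and $\dim\Delta_0=\dim\Delta$,
so the cone (i) of $\Delta_0$ fills degree $0$ for the shifted cones
of $\Delta_1$. This proves the claim.

Next, order the words by length and then lexicographically. Put
$T_w=Tw\,\tau^{m(|w|+1)}\in R^\ell$ and
\begin{equation}
  I_w=\Big\{P\in R:\ PT_w\in\sum_{u<w}RT_u\Big\}\,.
\end{equation}
For a letter $A$, right multiplication by $A\tau^m$ is left
$R$-linear and sends $T_u$ to $T_{uA}$. Since $u<w$ implies $uA<wA$,
we get
\begin{equation}
  I_w\subset I_{wA}\,.
  \label{eq:monotone}
\end{equation}
Call $w$ essential if $I_w\ne R$. The $T_w$ with $w$ essential
generate $V=\sum_wRT_w$. By the chain condition there are finitely
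many essential words, and by (\ref{eq:monotone}) their prefixes are
essential. We build $R^\ell$ by adding these $T_w$ one at a time, and
then the $\ell$ unit rows. Every step contributes a cyclic quotient,
and so
\begin{equation}
  \frac{\ell}{(1-z)^{n+1}}=\sum_{w}z^{m(|w|+1)}H_{\Delta(I_w)}
  +\sum_{i=1}^\ell H_{\Delta^{(i)}}
  \label{eq:hilbert}
\end{equation}
with some downward closed, possibly empty, sets $\Delta^{(i)}$.

Decompose all terms on the right into cones, and let $Z_\delta$ be the
total number of cones of dimension at least $\delta$. Consider a cone
of dimension $\delta$ and degree $a$ in $H_{\Delta(I_w)}$. By (ii),
the word $w$ contributes at least $a+1$ to $Z_\delta$. By (i) and
(\ref{eq:monotone}), each of its $|w|$ proper prefixes contributes at
least one. Hence the degree of this cone in (\ref{eq:hilbert}) is
\begin{equation}
  m(|w|+1)+a\le mZ_\delta\,.
\end{equation}
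The cones of the $\Delta^{(i)}$ obey the same bound by (ii).

We now insert $z^a=\sum_k(-1)^k\binom{a}{k}(1-z)^k$ in
(\ref{eq:hilbert}) and compare the coefficients of $(1-z)^{-\delta}$.
This gives $Z_{n+1}=\ell$ and, for $0\le\delta\le n$,
\begin{equation}
  Z_\delta-Z_{\delta+1}\le\sum_{k=1}^{n+1-\delta}
  Z_{\delta+k}\frac{(mZ_{\delta+k})^k}{k!}\,.
\end{equation}
Put $B_\delta=(3m\ell)^{2^{n+1-\delta}}$. Then
$B_{\delta+1}\le B_\delta/3$ and $B_{\delta+k}^{k+1}\le B_\delta$,
because $k+1\le2^k$. Downward induction yields
$3mZ_\delta\le B_\delta$, since
\begin{equation}
  3mZ_\delta\le\frac{B_\delta}{3}
  +\sum_{k\ge1}\frac{B_\delta}{3^kk!}<B_\delta\,.
\end{equation}
In particular, every essential word has $|w|<Z_0\le B_0$. Setting
$\tau=1$, each row $Tw$ is a left $\DD$-linear combination of rows
$Tu$ with $|u|<B_0$. Applying it to $v$ proves the lemma. \done

The second step leads from Taylor coefficients back to probability
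laws. We avoid summing the series in time by continuing the process
analytically in the volume. At $N=0$, every order in $N$ involves only
finitely many molecules.

\stmt{Lemma 2}{Let the network be elementary and
  $\omega,\omega'\in\Omega$.\\
  (a) At volume $N$, the law of $\mathbf{y}$ is determined by the
  moments $M$, and it determines all $g_w(\omega,1/N)$.\\
  (b) If $g_w(\omega,\cdot)=g_w(\omega',\cdot)$ for all $w$, then
  $\omega$ and $\omega'$ are equivalent.\\
  (c) If this fails for a word $w$, the corresponding moment
  (\ref{eq:moment}) differs for almost all $(N,t_1,\dots,t_j)$.\\
  (d) Each $M$ is continuously differentiable in $\omega$. If a vector
  field $\xi=\sum_i\xi_i(\omega,\epsilon)\,\partial/\partial\omega_i$
  with polynomial coefficients annihilates all $g_w$, then it
  annihilates all $M$ at $\epsilon=1/N$.}

\emph{Proof.} Speed up time by the factor $N$, so that reaction $r$
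has the prefactor $k_rN^{2-|\alpha_r|}$. For gaps
$s=(s_1,\dots,s_j)$ on the new clock, put
\begin{equation}
  F(\omega,N;s)=\E\Big[\prod_l y_{a_l}(t_l)\Big]
  =N^jM(\omega,N;Ns)\,.
\end{equation}
Let $W$ be a counter which starts at the initial number of bulk
molecules and increases by $2-|\alpha_r|$ when reaction $r$ fires. By
(\ref{eq:mass}), $|\mathbf{x}|\le b(W+1)$ at all times, for a constant
$b$. The jumps of $W$ have size at most two and total rate $O(W+1)$.
Comparison with a linear birth process shows that there is no
explosion and that
\begin{equation}
  \Pr[W(t_j)\ge l]\le Ce^{-\eta l}\,,
  \label{eq:tail}
\end{equation}
with $C,\eta>0$ uniform for bounded $k_r$, $c_i$, $N$ and $s$. Thus
$\mathbf{y}$ has exponential moments, and its moments determine its
law. Also $\sup_{t\le t_j}|\mathbf{x}(t)|$ has all moments, so
Dynkin's formula can be iterated in each gap, starting with the last.
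It gives an asymptotic expansion of $F$ at $s=0$ in which
$\prod_ls_l^{i_l}/i_l!$ has the coefficient
\begin{equation}
  \tilde g_w(\omega,N)=N^{|w|}g_w(\omega,1/N)\,.
\end{equation}
This proves (a). Note that $\tilde g_w$ is a polynomial in $N$,
because the rescaled generator and the Poisson moments are.

Write $F=\sum_lF_l$, where $F_l$ is the contribution of the paths with
$W(t_j)=l$. Along these paths $(\mathbf{x},W)$ stays in a finite set.
So $F_l$ is built from exponentials of finite matrices, and is entire
in $(k,\mathbf{c},N,s)$ and linear in $\pi$. The density of a path is
the product of its initial probability, the rates of its jumps, and
$\exp(-\int\lambda\,dt)$, where $\lambda$ is the total rate. The first
two factors depend on $N$ only through $N^le^{-N|\mathbf{c}|}$, and
\begin{equation}
  \lambda=\lambda_2+N\lambda_1+N^2\lambda_0\,,\quad
  \lambda_i=O\big((l+1)^i\big)\,.
\end{equation}
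In particular, $F_l$ is divisible by $N^l$.

Fix $N_0>0$. Let $N$ be complex with $|N|\le N_0+1$, and let the $k_r$
and $c_i$ be complex and within $(l+1)^{-2}$ of their positive values.
Compare the path density with the probability density belonging to
$|k_r|$, $|c_i|$ and $N_0$. The total rates differ by
$O(1+|N-N_0|\,l)$, so (\ref{eq:tail}) gives
\begin{equation}
  |F_l|\le C(l+1)^j\,|N/N_0|^l\,e^{C|N-N_0|l-\eta l}\,.
\end{equation}
This is exponentially small in $l$ for $N$ near $N_0$. With $N_0=1$ it
is also exponentially small for $N$ near $0$. Cauchy's estimate gives
the same bound for first derivatives in $k_r$ and $c_i$, with an extra
factor $(l+1)^2$. Hence $F$ is continuously differentiable in
$\omega$, and both $F$ and $\nabla_\omega F$ are holomorphic in $N$ on
a neighborhood of $[0,\infty)$.

Let $[N^\nu]$ denote a Taylor coefficient at $N=0$. Only the terms
$l\le\nu$ contribute to $[N^\nu]F$, which is therefore entire in
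$(\omega,s)$. The Taylor coefficients of $F_l$ in $s$ arise by
applying the generator of $(\mathbf{x},W)$ and the factors $y_a$ to
the indicator of $W=l$, and averaging over the initial state. Their
sum over $l$ converges as a formal power series in $N$. It replaces
the indicator by $1$, and so equals $\tilde g_w$. Consequently
\begin{equation}
  [N^\nu]F=\sum_{i_1,\dots,i_j}[N^\nu]\tilde g_w\,
  \prod_{l}\frac{s_l^{i_l}}{i_l!}\,,
  \label{eq:dilute}
\end{equation}
and this series converges for all $s$.

Part (b) follows from (\ref{eq:dilute}), analytic continuation in $N$,
and (a). For (d), multiply $\xi$ by a power of $N$ to make it
polynomial in $N$. Then (\ref{eq:dilute}) gives $[N^\nu]\,\xi F=0$ for
every $\nu$, so $\xi F=0$. In case (c), some $[N^\nu]F$ differs
between $\omega$ and $\omega'$ by a nonzero entire function of $s$.
For almost every $s$, the two functions $F$ then agree only at
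isolated $N$. Fubini's theorem and the change of variables
$(N,s)\mapsto(N,Ns)$ finish the proof. \done

\emph{Proof of Theorem 1.} Let $G$ be the polynomial map on
$\mathbb{C}^n$ that lists the coefficients of all powers of $\epsilon$
in all $g_w$ with $|w|<K$. Let $\mathcal{W}$ be the Zariski closure of
its image. By the algebraic Sard theorem, the image of the points at
which $dG$ has rank at most $r$ has dimension at most $r$
\cite{Hartshorne}. So there is a proper algebraic subset
$\mathcal{W}'\subset\mathcal{W}$ such that
$\mathcal{W}\setminus\mathcal{W}'$ is a manifold and $G$ is a
submersion to it at every point of its preimage. Let $Q\neq0$ vanish
on $G^{-1}(\mathcal{W}')$.

Suppose that $Q(\omega)\ne0$ and $G(\omega')=G(\omega)$. Then $G$ is a
submersion at both points. By the local normal form of submersions,
there is a biholomorphic map $\chi$ between neighborhoods of the two
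points with
\begin{equation}
  \chi(\omega)=\omega'\,,\qquad G\circ\chi=G\,.
\end{equation}
Fix a numerical value of $\epsilon$. For each letter $A$, define
$A^\chi$ by $A^\chi(f\circ\chi)=(Af)\circ\chi$. This is again a matrix
of differential operators of order at most $m$, now in all $n$
variables and with holomorphic coefficients.

Apply Lemma 1 to the field of meromorphic germs at $\omega$, with
$\ell=2q$, the matrices $\mathrm{diag}(A,A^\chi)$, the row
$T=(\pi,-\pi\circ\chi)$, and the column of ones as $v$. Then
\begin{equation}
  Twv=g_w-g_w\circ\chi
\end{equation}
vanishes for $|w|<K$, and hence for all $w$. Evaluating at $\omega$,
for every $\epsilon$, and using Lemma 2(b) shows that $\omega$ and
$\omega'$ are equivalent. If instead $G(\omega')\ne G(\omega)$, apply
Lemma 2(c) to the first $j<K$ observation times. \done

\emph{Proof of Theorem 2.} Choose a minor of $\mathbf{J}$ of size
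$\rho$ that is nonzero at $(\omega,1/N)$. Cramer's rule gives $n-\rho$
polynomial vector fields $\xi$ which satisfy $\mathbf{J}\xi=0$
identically and span the kernel of $\mathbf{J}$ near this point. For
each value of $\epsilon$, Lemma 1 with $\KK=\mathbb{C}(\omega)$,
$\ell=q$ and $T=\xi\circ\pi$ shows that $\xi g_w=0$ for all $w$. By
Lemma 2(d), $\xi M=0$ for all moments.

By the constant rank theorem, the common level set of the
$g_w(\cdot,1/N)$ with $|w|<K$ is locally a connected manifold of
dimension $n-\rho$, whose tangent spaces are spanned by these fields.
All moments are constant on it, and so is the law of $\mathbf{y}$. By
Lemma 2(a), points outside the level set give a different law. \done

Lemma 1 combines several known ideas. Closing a span under a set of
letters is the classical equivalence test for finite probabilistic
automata \cite{Tzeng}. Monotonicity of the type (\ref{eq:monotone})
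was used by Novikov and Yakovenko for chains of polynomial ideals
generated by a derivation \cite{Novikov}, and their bounds were
applied to automata by Clemente \cite{Clemente}. Those arguments rest
on the Leibniz rule, which the generator of a jump process does not
obey. Passing to left modules of operators makes that rule
unnecessary. The cone decomposition and the comparison of coefficients
are adapted from Dub\'e's bound for Gr\"obner bases \cite{Dube}, which
Aschenbrenner and Leykin extended to noncommutative rings \cite{AL}.

The bound $K$ is huge, but there is a common situation in which a low
order of the system size expansion is already conclusive. Let
$\dot{\mathbf{c}}=\mathbf{f}(\mathbf{c})$ be the rate equation of a
network without a gene. It is called observable at $\mathbf{c}_0$ if
the gradients of the functions
$(\mathbf{f}\cdot\nabla)^i(\mathbf{Cc})_a$ span $\mathbb{R}^d$ there.
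The following is a stochastic counterpart of the similarity
transformation method \cite{Vajda}.

\stmt{Theorem 3}{Consider an elementary network without a gene and two
  fixed admissible values $\theta,\theta'$. Let the rate equation for
  $\theta$ be observable at $\mathbf{c}_0>0$, and let $\phi$ be an
  analytic map from a connected neighborhood of $\mathbf{c}_0$ to
  positive concentrations. Suppose that
  $g_w(\theta,\mathbf{c},\epsilon)\equiv
  g_w(\theta',\phi(\mathbf{c}),\epsilon)$ modulo $\epsilon^m$ for all
  $w$ and all $\mathbf{c}$ in this neighborhood. Then near
  $\mathbf{c}_0$ the map $\phi$ is a change of variables that carries
  $L$ and $Y_a$ for $\theta$ exactly into those for $\theta'$, and
  $(\theta,\mathbf{c})$ is equivalent to $(\theta',\phi(\mathbf{c}))$.}

\emph{Proof.} At $\epsilon=0$, we have $L=\mathbf{f}\cdot\nabla$, and
$Y_a$ is multiplication by $(\mathbf{Cc})_a$. The functions
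$(\mathbf{f}\cdot\nabla)^i(\mathbf{Cc})_a$ factor through $\phi$ and
include local coordinates, so $\phi$ is locally invertible. For a
letter $A$, let $A'$ be the corresponding operator for $\theta'$,
pulled back by $\phi$. The hypothesis, used for $w$ and $Aw$, gives
$(A-A')w\one\equiv0$ modulo $\epsilon^m$.

By (\ref{eq:Lbulk}), $A-A'$ has degree less than $m$ in $\epsilon$. If
it is nonzero, its lowest coefficient is a nonzero differential
operator that annihilates all $w\one|_{\epsilon=0}$. But the span of
these functions contains $1$ and is invariant under multiplication by
each $(\mathbf{f}\cdot\nabla)^i(\mathbf{Cc})_a$, since this is an
iterated commutator of $L$ and $Y_a$ at $\epsilon=0$. The span thus
contains all polynomials in a system of local coordinates, and no
nonzero differential operator annihilates these. Hence $A=A'$, and
Lemma 2(b) applies. \done

For $m=2$, the hypothesis involves only the rate equation, the
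Gaussian covariances and the $1/N$ correction to the mean. If these
cannot separate $\theta'$ from $\theta$ on an open set of observable
initial concentrations, then neither can the exact likelihood.

We illustrate the results with two systems. In the first, a hidden
population $X_1$ grows logistically and feeds an observed species
$X_2$. The reactions and their rate constants are
\begin{equation}
  \begin{array}{rclcrcl}
    X_1&\xrightarrow{k_1}&2X_1\,,&\quad&2X_1&\xrightarrow{k_4}&X_1\,,\\
    X_1&\xrightarrow{k_2}&\emptyset\,,&&2X_1&\xrightarrow{k_5}&\emptyset\,,\\
    X_1&\xrightarrow{k_3}&X_2\,.
  \end{array}
\end{equation}
Its moment equations do not close. In the variable $\zeta=k_3c_1$ we
find
\begin{equation}
  L=\zeta\,\partial_{c_2}+f(\zeta)\,\partial_\zeta
  +\epsilon B(\zeta)\,\partial_\zeta^2\,,
\end{equation}
where
\begin{align}
  f&=(k_1-k_2-k_3)\,\zeta-\frac{k_4+2k_5}{k_3}\,\zeta^2\,,\\
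  B&=k_1k_3\,\zeta-(k_4+k_5)\,\zeta^2\,.
\end{align}
The words $Y$, $LY$, $L^2Y$ and $L^3Y$ give $c_2$, $\zeta$, $f$ and
$ff'+\epsilon Bf''$. The term of order $\epsilon$ in $L^4Y$ is
$B(ff')''+ff''B'$. Generically, the rate equation thus determines
$c_2$, $\zeta$ and the two coefficients of $f$, and the order $1/N$
adds the two coefficients of $B$.

All $g_w$ are functions of these six quantities, so by Lemma 2(b) the
exact process reveals nothing more about the seven unknowns. All five
rate constants vary along the remaining curve, and none of them is
identifiable. The rescaling responsible is the one that relates
coagulation to annihilation \cite{Krebs}.

The second system shows that no general test can be much cheaper than
ours. Here a problem instance consists of the reactions, the matrix
$\mathbf{C}$, the polynomials $k_r$ and $\pi_\gamma$ as sums of
monomials, and an index $i$.

\stmt{Theorem 4}{For elementary networks with a gene and the initial
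  law above, deciding whether $\theta_i$ is identifiable is
  EXPSPACE-complete. For every $j$ there is such a network with $m=2$,
  $p=1$, $d=O(j)$ and size polynomial in $j$ in which $\theta$ is
  identifiable, although no $g_w$ with $|w|<2^{2^j}$ depends on it.}

\emph{Proof.} For the upper bound, consider the single polynomial
\begin{equation}
  \Sigma(\omega,\omega')=\sum_{\epsilon=0}^{mK}\ \sum_{|w|<K}
  \big[g_w(\omega,\epsilon)-g_w(\omega',\epsilon)\big]^2\,,
\end{equation}
where $\epsilon$ runs over integers. Each of these $g_w$ has degree at
most $mK$ in $\epsilon$. By Theorem 1, $\theta_i$ therefore fails to
be identifiable exactly when the semialgebraic set
\begin{equation}
  \{\omega\in\Omega:\ \exists\,\omega'\in\Omega,\
  \Sigma=0,\ \theta_i'\ne\theta_i\}
\end{equation}
contains a ball. This is a sentence about the reals with three
quantifier blocks and $O(n)$ variables.

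All $w\one$ with $|w|<K$ lie in a space of polynomial columns whose
degree bound and dimension are doubly exponential in the input size.
After truncation to this space, each letter acts by an explicit
rational matrix $\mathbf{M}_A$, and
\begin{equation}
  \sum_{|w|=l}w\one\otimes w\one=
  \Big(\sum_A\mathbf{M}_A\otimes\mathbf{M}_A\Big)^{l}(\one\otimes\one)
\end{equation}
for $l<K$. The coefficients of $\Sigma$ are explicit linear
combinations of the entries of these tensors. Matrix powers are
computed by uniform circuits of depth polylogarithmic in the
dimension, the exponent and the bit length \cite{Cook}. For a fixed
number of quantifier blocks, Renegar's algorithm decides a real
sentence in parallel time polynomial in the number of variables and in
the logarithms of the number, degrees and bit lengths of its
polynomials, plus the time to evaluate its Boolean formula
\cite{Renegar}. Both steps thus take exponential parallel time, and
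can be simulated in exponential space \cite{Borodin}.

For the lower bound we use finite automata with counters. The counters
start at zero and must stay nonnegative. Each transition increments or
decrements one counter or changes none, and there are no zero tests.
Lipton \cite{Lipton,Esparza} proved that it is EXPSPACE-hard to decide
whether a run leads from the initial state $u_0$ to a given state
$u_f$. His construction also gives automata with $O(j)$ counters and
size polynomial in $j$ for which such runs exist, but all have length
at least $2^{2^j}$. We may assume that no transition enters $u_0$.

Introduce two gene states $u^\pm$ for each state $u$ of the automaton,
and two bulk species $X_i^\pm$ for each counter $i$. The gene follows
each transition $u\to v$ backwards. For all signs $a,b$, the reactions
and rate constants are
\begin{equation}
  \begin{array}{llcl}
    \text{increment of } i: & v^a+X_i^b\rightarrow u^{ab}&:&1\,,\\
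    \text{decrement of } i: & v^a\rightarrow u^{ab}+X_i^b&:&1/2\,,\\
    \text{no change}: & v^a\rightarrow u^a&:&1\,.
  \end{array}
\end{equation}
The gene starts in an extra state $*$. From there it moves to $u_f^+$
with rate $\theta$ and to $u_f^-$ with rate $1-\theta$. It can also
enter further absorbing states through $*+X_i^b\to o_i^b$, with rate
constant $1$. We observe the indicators of $u_0^\pm$ and of all
$o_i^\pm$. The network is elementary with unit masses. The initial
rate of entry into $o_i^b$ is $c_i^b$, so the observed law determines
$\mathbf{c}$.

Label the molecules individually and condition on the history with all
signs erased. Its law does not depend on $\theta$. Since all rates are
blind to the signs already present, the following signs are
conditionally independent. The first sign of the gene has mean
$2\theta-1$. The sign of an initial molecule of type $i$ has mean
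$\sigma_i=(c_i^+-c_i^-)/(c_i^++c_i^-)$. The sign of an emitted
molecule has mean zero.

The sign of the gene is multiplied by that of a molecule at each
emission and each absorption. On arrival at $u_0$ it is therefore
uniform, unless every emitted molecule has been absorbed again. In the
latter case its mean is $2\theta-1$ times a product of factors
$\sigma_i$. Read backwards, such a history is a run from $u_0$ to
$u_f$, because every decrement is preceded by its own increment.
Conversely, every run arises in this way with positive probability,
its unmatched increments absorbing initial molecules.

If there is no run, the observed law is thus independent of $\theta$.
If there is one, the law is affine in $\theta$, and is not constant in
$\theta$ when all $\sigma_i>0$. By Lemma 2, some $g_w$ is then affine
in $\theta$ with a slope that is a nonzero polynomial in
$(\mathbf{c},\epsilon)$, so $\theta$ is identifiable. This proves
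hardness.

Finally, suppose that all runs have length at least $\Lambda$. Then
$\theta$ affects the observations up to time $t$ only through
histories with at least $\Lambda$ reactions. These have probability
$O(t^\Lambda)$, so no $g_w$ with $|w|<\Lambda$ depends on $\theta$.
\done

The same networks defeat all low orders of the system size expansion.
Let $D$ be the least number of decrements in a run. Mark these
decrements and $D$ increments that pay for them, and delete all cycles
between marked steps. The result is still a run, and its length is at
most $(2D+1)q$, so $D\ge(2^{2^j}/q-1)/2$. On a fixed time interval,
the number of emissions is dominated by a Poisson variable, and each
emitted molecule is absorbed at a rate $O(1/N)$. Changing $\theta$
therefore changes the observed law by only $O(N^{-D})$ in total
variation, although $\theta$ is identifiable.

Our assumptions leave out several cases. We make no claim for
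nongeneric initial conditions, such as a species known to be absent,
or for a stationary start. At a single volume, Theorem 2 is only
local: Lemma 2(a) can exclude a distant alternative $\omega'$, but we
have not proved that agreement of the $g_w$ at that one volume implies
equality of the laws. The two test systems of \cite{RO} are not
elementary. One has a step function as a rate, and in the other
predators are born without consuming prey. The predator--prey model
with $X_1+X_2\to2X_2$ is covered.

Lemma 1 and the construction of $\chi$ use nothing specific to
reactions. They apply equally to the formal Taylor coefficients of the
observed moments of a diffusion with polynomial coefficients and a
generic starting point. An analogue of Lemma 2 would give an exact
test for those models too. It also remains open whether networks
without a gene admit a singly exponential bound in place of $K$.

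\end{document}
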